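\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{{\mathbb N}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{A short proof of the rates of asymptotic regularity for the Tikhonov-Mann iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the rates of asymptotic regularity found by Cheval and Leu\c{s}tean for the Tikhonov-Mann iteration in $W$-hyperbolic spaces. We write the iterates as compositions of two kinds of elementary mappings and vary one parameter at a time. Both estimates behind the rates then follow from one lemma and the triangle inequality. The proof needs no recursive inequality and no form of Xu's lemma.\\

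\noindent {\em Keywords:} Tikhonov-Mann iteration; Rates of asymptotic regularity; $W$-hyperbolic spaces; Nonexpansive mappings.\\

\noindent {\it Mathematics Subject Classification 2020}: 47J25, 47H09.
\end{abstract}

\section{Introduction}

Let $C$ be a convex set in a normed space or, more generally, in a $W$-hyperbolic space, and let $T:C\to C$ have a fixed point and be nonexpansive, so that $d(Tx,Ty)\le d(x,y)$ on $C$. Given $x_0,u\in C$ and sequences $(\beta_n)$, $(\lambda_n)$ in $[0,1]$, the \emph{Tikhonov-Mann iteration} is
\begin{equation}\label{TM}
u_n=(1-\beta_n)u+\beta_nx_n,\qquad x_{n+1}=(1-\lambda_n)u_n+\lambda_nTu_n.
\end{equation}
For $u=0$ in a Hilbert space, it was studied by Yao, Zhou and Liou \cite{YZL09} and by Bo\c{t}, Csetnek and Meier \cite{BCM19}, and quantitatively by Dinis and Pinto \cite{DP21}. The general form is due to Cheval and Leu\c{s}tean. Their main results \cite[Theorems~4.1 and~4.2]{CL22} give explicit uniform rates for
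\[
d(x_n,x_{n+1})\to0\qquad\text{and}\qquad d(x_n,Tx_n)\to0.
\]

Their proof derives a recursive inequality $s_{n+1}\le(1-a_n)s_n+c_n$ for $s_n=d(x_n,x_{n+1})$. It converts the given moduli into moduli for $(a_n)$ and $(c_n)$, and then applies two quantitative forms of Xu's lemma \cite{Xu02}, imported from \cite{LP21}. A separate geometric computation relates $d(x_n,Tx_n)$ to $s_n$. The later proofs known to us \cite{CKL23,LP24,Che23} also pass through such a recursive inequality.

We prove both theorems, with the same rates, from the axioms of the space. The iterates lie in an invariant set of diameter at most $2K$, where $K$ bounds the distances from $x_0$ and $u$ to a fixed point. On this set, changing one parameter by $\varepsilon$ in any run of steps moves the output by at most $2K\varepsilon$. We use this observation twice:
\begin{enumerate}
\item lowering all indices by one turns the last steps leading to $x_{n+1}$ into the last steps leading to $x_n$, which bounds $d(x_n,x_{n+1})$;
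\item replacing $\beta_n$ by $1$ turns $x_{n+1}$ into $(1-\lambda_n)x_n+\lambda_nTx_n$, which bounds $d(x_n,Tx_n)$.
\end{enumerate}
The two bounds are proved in Section~\ref{sec-TM}, and the moduli are substituted into them in Section~\ref{sec-proofs}.

\section{$W$-hyperbolic spaces}

Consider a metric space $(X,d)$ with a mapping $W:X\times X\times[0,1]\to X$, and write $(1-t)x+ty$ for $W(x,y,t)$. Following Kohlenbach \cite{Koh05}, the space is \emph{$W$-hyperbolic} if, whenever $x,y,z,w\in X$ and $s,t\in[0,1]$,
\[
\begin{array}{ll}
\text{(W1)} & d(z,(1-t)x+ty)\le(1-t)d(z,x)+t\,d(z,y),\\[1mm]
\text{(W2)} & d((1-s)x+sy,(1-t)x+ty)=|s-t|\,d(x,y),\\[1mm]
\text{(W3)} & W(x,y,t)=W(y,x,1-t),\\[1mm]
\text{(W4)} & d((1-t)x+tz,(1-t)y+tw)\le(1-t)d(x,y)+t\,d(z,w).
\end{array}
\]
Normed spaces and CAT(0) spaces are examples. A set is \emph{convex} if, along with $x$ and $y$, it contains all the points $(1-t)x+ty$. Taking $z=x$ and $z=y$ in (W1) gives
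\begin{equation}\label{ends}
W(x,y,0)=x,\qquad W(x,y,1)=y.
\end{equation}

\section{The Tikhonov-Mann iteration}\label{sec-TM}

For the rest of the paper we fix a convex subset $C$ of a $W$-hyperbolic space, a nonexpansive $T:C\to C$ with a fixed point $p$, the sequence $(x_n)$ from \eqref{TM}, and a positive integer
\[
K\ge\max\{d(x_0,p),d(u,p)\}.
\]

The set $B=\{x\in C\mid d(x,p)\le K\}$ contains $x_0$ and $u$ and has diameter at most $2K$. It is convex by (W1), and $T(B)\subseteq B$ because $d(Tx,p)\le d(x,p)$. Hence, for $t\in[0,1]$,
\[
A_tx=(1-t)u+tx\qquad\text{and}\qquad T_tx=(1-t)x+tTx
\]
define self-mappings of $B$. The iteration reads $x_{n+1}=T_{\lambda_n}A_{\beta_n}x_n$, so it stays in $B$.

We call $A_t$ and $T_t$ \emph{letters} with \emph{parameter} $t$. A \emph{word} is a finite string of letters, acting on $B$ by composition; the empty word acts as the identity. Empty sums are $0$ and empty products are $1$.

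\begin{lemma}\label{words}
Let $G$ be a word and $x,y\in B$.
\begin{enumerate}
\item $d(Gx,Gy)\le\pi(G)\,d(x,y)$, where $\pi(G)\le1$ is the product of the parameters of the letters of type $A$ in $G$.
\item Changing the parameter of one letter of $G$ from $s$ to $t$ moves $Gx$ by at most $2K|s-t|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By (W4), $A_t$ is $t$-Lipschitz and $T_t$ is nonexpansive.

(ii) Write $G=US_sV$, where $S_s\in\{A_s,T_s\}$ is the letter to be changed. The points $S_sVx$ and $S_tVx$ are combinations, with parameters $s$ and $t$, of the same two points of $B$. So (i) and (W2) give
\[
d(US_sVx,US_tVx)\le d(S_sVx,S_tVx)\le2K|s-t|.\qedhere
\]
\end{proof}

\begin{proposition}\label{estimates}
For all integers $0\le m\le n$,
\begin{align}
d(x_n,x_{n+1})&\le2K\prod_{i=m+1}^{n}\beta_i+2K\sum_{i=m}^{n-1}\bigl(|\beta_{i+1}-\beta_i|+|\lambda_{i+1}-\lambda_i|\bigr),\label{step}\\
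\lambda_nd(x_n,Tx_n)&\le d(x_n,x_{n+1})+2K(1-\beta_n).\label{residual}
\end{align}
\end{proposition}
\begin{proof}
We have $x_{n+1}=Gx_{m+1}$ and $x_n=G'x_m$ for the words
\[
G=T_{\lambda_n}A_{\beta_n}\cdots T_{\lambda_{m+1}}A_{\beta_{m+1}},\qquad
G'=T_{\lambda_{n-1}}A_{\beta_{n-1}}\cdots T_{\lambda_m}A_{\beta_m},
\]
each of length $2(n-m)$. Thus
\[
d(x_{n+1},x_n)\le d(Gx_{m+1},Gx_m)+d(Gx_m,G'x_m).
\]
Bound the first term by Lemma~\ref{words}(i). Bound the second by Lemma~\ref{words}(ii), turning $G$ into $G'$ one letter at a time. This gives \eqref{step}.

By \eqref{ends}, both $T_0$ and $A_1$ are the identity. Hence, by (W2),
\[
\lambda_nd(x_n,Tx_n)=d(x_n,T_{\lambda_n}x_n)\le d(x_n,x_{n+1})+d(T_{\lambda_n}A_{\beta_n}x_n,T_{\lambda_n}A_1x_n),
\]
and Lemma~\ref{words}(ii) gives \eqref{residual}.
\end{proof}

\section{Main theorems}

We keep the conventions of \cite{CL22}, with $\N=\{0,1,\dots\}$ and $\N^*=\N\setminus\{0\}$. A function $\varphi:\N\to\N$ is a \emph{rate of asymptotic regularity} for $(x_n)$ if $d(x_n,x_{n+1})\le\frac1{k+1}$ whenever $k\in\N$ and $n\ge\varphi(k)$. It is a \emph{rate of $T$-asymptotic regularity} if the same is true of $d(x_n,Tx_n)$.

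Put $P_n=\beta_1\cdots\beta_{n+1}$. Written out as inequalities, the hypotheses of \cite{CL22} are the following, where $\sigma_1,\dots,\sigma_5:\N\to\N$ and $k$ ranges over $\N$:
\[
\begin{array}{ll}
(C1_q) & \sum_{i=0}^{\sigma_1(k)}(1-\beta_i)\ge k;\\[2mm]
(C2_q) & P_n\le\frac1{k+1}\ \text{ for } n\ge\sigma_2(k);\\[2mm]
(C3_q) & \sum_{i>\sigma_3(k)}|\beta_{i+1}-\beta_i|\le\frac1{k+1};\\[2mm]
(C4_q) & \sum_{i>\sigma_4(k)}|\lambda_{i+1}-\lambda_i|\le\frac1{k+1};\\[2mm]
(C5_q) & 1-\beta_n\le\frac1{k+1}\ \text{ for } n\ge\sigma_5(k);\\[2mm]
(C6_q) & \lambda_n\ge\frac1\Lambda\ \text{ for } n\ge N_\Lambda,\ \text{ where }\Lambda\in\N^*,\ N_\Lambda\in\N.
\end{array}
\]
Both theorems involve the function
\[
\chi(k)=\max\{\sigma_3(8K(k+1)-1),\ \sigma_4(8K(k+1)-1)\}.
\]

\begin{theorem}[{\cite[Theorem~4.1]{CL22}}]\label{thm-sum}
Suppose $(C1_q)$, $(C3_q)$ and $(C4_q)$.
\begin{enumerate}
\item A rate of asymptotic regularity for $(x_n)$ is
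\[
\Sigma(k)=\sigma_1\bigl(\chi(3k+2)+2+\lceil\ln(6K(k+1))\rceil\bigr)+1.
\]
\item With $(C5_q)$ and $(C6_q)$ as well, a rate of $T$-asymptotic regularity is
\[
\Phi(k)=\max\{N_\Lambda,\ \Sigma(2\Lambda(k+1)-1),\ \sigma_5(4K\Lambda(k+1)-1)\}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[{\cite[Theorem~4.2]{CL22}}]\label{thm-prod}
Suppose $(C2_q)$, $(C3_q)$ and $(C4_q)$, and let $\psi_0:\N\to\N^*$ satisfy $\frac1{\psi_0(k)}\le P_{\chi(3k+2)}$ for every $k\in\N$.
\begin{enumerate}
\item A rate of asymptotic regularity for $(x_n)$ is
\[
\widetilde\Sigma(k)=\max\{\sigma_2(6K(k+1)\psi_0(k)-1),\ \chi(3k+2)+1\}+1.
\]
\item With $(C5_q)$ and $(C6_q)$ as well, a rate of $T$-asymptotic regularity is
\[
\widetilde\Phi(k)=\max\{N_\Lambda,\ \widetilde\Sigma(2\Lambda(k+1)-1),\ \sigma_5(4K\Lambda(k+1)-1)\}.
\]
\end{enumerate}
\end{theorem}

In \cite{CL22} the second theorem also assumes that every $\beta_n$ is positive; we do not need this. The quadratic rates of \cite[Corollary~4.3]{CL22} can be read directly from Proposition~\ref{estimates}, with the leading constants $144$ and $576$ reduced to $16$ and $36$.

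\begin{corollary}
If $\lambda_n=\lambda\in(0,1]$ and $\beta_n=1-\frac1{n+1}$ for all $n$, then
\[
d(x_n,x_{n+1})\le\frac{4K}{\sqrt{n+1}},\qquad d(x_n,Tx_n)\le\frac{6K}{\lambda\sqrt{n+1}}.
\]
So $16K^2(k+1)^2$ and $36K^2\lceil1/\lambda\rceil^2(k+1)^2$ are rates of asymptotic and $T$-asymptotic regularity, respectively.
\end{corollary}
\begin{proof}
The product and the sum in \eqref{step} telescope, and the right-hand side equals $2K\bigl(\frac m{n+1}+\frac1{m+1}\bigr)$. Take $m=\lfloor\sqrt n\rfloor$, so that $m\le\sqrt{n+1}\le m+1$. This gives the first bound, and \eqref{residual} gives the second.
\end{proof}

The shortest earlier proof of Theorem~\ref{thm-sum}(i) that we know is the argument of Leu\c{s}tean and Pinto \cite[Proposition~3.1]{LP24}, written for a more general iteration. It derives the recursive inequality and quotes a quantitative Xu lemma from \cite{DP23}. Cheval \cite{Che23} extends Theorem~\ref{thm-prod} to families of mappings, quoting \cite[Proposition~5.2]{CL22} for the same purpose. Cheval, Kohlenbach and Leu\c{s}tean \cite{CKL23} obtain similar rates by transferring known rates for the modified Halpern iteration. Inequality \eqref{residual} is from \cite[Proposition~3.2]{CL22}. There and in \cite[Lemma~3.3]{Che23}, it is reached by a chain of estimates through the auxiliary point $(1-\beta_n)u+\beta_nTx_n$, after which a multiple of $d(x_n,Tx_n)$ is absorbed into the left-hand side. Lemma~\ref{words} replaces both this computation and the recursive inequality.

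Our contribution is this shorter route, and its ingredients have precedents. Inequality \eqref{step} can also be obtained by iterating the recursive inequality of \cite{CL22}. For Halpern's iteration, bounds by a product plus a tail sum go back to Wittmann \cite{Wit92} and Bauschke \cite{Bau96}. Splitting a step into an anchoring part and a Mann part underlies \cite{CKL23,DP23}. Chen \cite{Chen26} treats the Halpern step in normed spaces as a slowly varying contraction close to $T$, and then solves a recurrence. Comparing two compositions one factor at a time is a standard device, known in numerical analysis as Lady Windermere's fan \cite{HNW93}. The use of a product condition such as $(C2_q)$ to obtain good rates is due to Kohlenbach \cite{Koh11}.

\section{Proofs of the main theorems}\label{sec-proofs}

\subsection{Proof of Theorems~\ref{thm-sum}(i) and \ref{thm-prod}(i)}

Fix $k\in\N$, and put $q=6K(k+1)$ and
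\[
m=\chi(3k+2)+1=\max\{\sigma_3(4q-1),\sigma_4(4q-1)\}+1.
\]
By $(C3_q)$ and $(C4_q)$, the sum in \eqref{step} is at most $\frac1{2q}$. Therefore $d(x_n,x_{n+1})\le\frac{3K}q\le\frac1{k+1}$ as soon as
\begin{equation}\label{goal}
n\ge m\qquad\text{and}\qquad\prod_{i=m+1}^n\beta_i\le\frac1q.
\end{equation}

In Theorem~\ref{thm-sum}, $n\ge\Sigma(k)$ and $(C1_q)$ give $\sum_{i=0}^n(1-\beta_i)\ge m+1+\ln q$. Each term is at most $1$, so $n\ge m$ and $\sum_{i=m+1}^n(1-\beta_i)\ge\ln q$. Now \eqref{goal} follows from $\beta_i\le e^{-(1-\beta_i)}$.

In Theorem~\ref{thm-prod}, $n\ge\widetilde\Sigma(k)$ and $(C2_q)$ give $n>m$ and $P_{n-1}\le\frac1{q\psi_0(k)}$, while $P_{m-1}\ge\frac1{\psi_0(k)}$ by hypothesis. The product in \eqref{goal} is $P_{n-1}/P_{m-1}$, so it is at most $\frac1q$.\qed

\subsection{Proof of Theorems~\ref{thm-sum}(ii) and \ref{thm-prod}(ii)}

Let $n\ge\Phi(k)$, respectively $n\ge\widetilde\Phi(k)$. As in \cite{CL22}, we insert part (i), $(C5_q)$ and $(C6_q)$ into \eqref{residual}:
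\[
d(x_n,Tx_n)\le\Lambda\left(\frac1{2\Lambda(k+1)}+\frac{2K}{4K\Lambda(k+1)}\right)=\frac1{k+1}.
\]
This completes the proof of both theorems.\qed

\begin{remark}
The constants were chosen to match \cite{CL22}. With $q=4K(k+1)$ and $m=\chi(k)+1$, the sum in \eqref{step} is at most $\frac1q$, and \eqref{goal} still gives $d(x_n,x_{n+1})\le\frac{4K}q=\frac1{k+1}$. So both theorems remain true with $\chi(k)$ in place of $\chi(3k+2)$ and $4K$ in place of $6K$ throughout. For Theorem~\ref{thm-sum}(i), this is the improved rate of \cite[Proposition~3.1]{LP24}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Bau96} H.H. Bauschke. The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space. \emph{J. Math. Anal. Appl.}, 202:150--159, 1996.

\bibitem{BCM19} R.I. Bo\c{t}, E.R. Csetnek, and D. Meier. Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces. \emph{Optim. Methods Softw.}, 34:489--514, 2019.

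\bibitem{Chen26} Z. Chen. A unifying view of anchoring via operator-side Tikhonov regularization. arXiv:2605.30905, 2026.

\bibitem{Che23} H. Cheval. Rates of asymptotic regularity of the Tikhonov-Mann iteration for families of mappings. arXiv:2304.11366, 2023.

\bibitem{CKL23} H. Cheval, U. Kohlenbach, and L. Leu\c{s}tean. On modified Halpern and Tikhonov-Mann iterations. \emph{J. Optim. Theory Appl.}, 197:233--251, 2023.

\bibitem{CL22} H. Cheval and L. Leu\c{s}tean. Quadratic rates of asymptotic regularity for the Tikhonov-Mann iteration. \emph{Optim. Methods Softw.}, 37:2225--2240, 2022. Numbering as in arXiv:2107.07176.

\bibitem{DP21} B. Dinis and P. Pinto. On the convergence of algorithms with Tikhonov regularization terms. \emph{Optim. Lett.}, 15:1263--1276, 2021.

\bibitem{DP23} B. Dinis and P. Pinto. Strong convergence for the alternating Halpern-Mann iteration in CAT(0) spaces. \emph{SIAM J. Optim.}, 33:785--815, 2023.

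\bibitem{HNW93} E. Hairer, S.P. N{\o}rsett, and G. Wanner. \emph{Solving Ordinary Differential Equations I: Nonstiff Problems}. Second edition. Springer, 1993.

\bibitem{Koh05} U. Kohlenbach. Some logical metatheorems with applications in functional analysis. \emph{Trans. Amer. Math. Soc.}, 357:89--128, 2005.

\bibitem{Koh11} U. Kohlenbach. On quantitative versions of theorems due to F.E. Browder and R. Wittmann. \emph{Adv. Math.}, 226:2764--2795, 2011.

\bibitem{LP21} L. Leu\c{s}tean and P. Pinto. Quantitative results on a Halpern-type proximal point algorithm. \emph{Comput. Optim. Appl.}, 79:101--125, 2021.

\bibitem{LP24} L. Leu\c{s}tean and P. Pinto. Rates of asymptotic regularity for the alternating Halpern-Mann iteration. \emph{Optim. Lett.}, 18:529--543, 2024. Numbering as in arXiv:2206.02226.

\bibitem{Wit92} R. Wittmann. Approximation of fixed points of nonexpansive mappings. \emph{Arch. Math.}, 58:486--491, 1992.

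\bibitem{Xu02} H.-K. Xu. Iterative algorithms for nonlinear operators. \emph{J. London Math. Soc.}, 66:240--256, 2002.

\bibitem{YZL09} Y. Yao, H. Zhou, and Y.-C. Liou. Strong convergence of a modified Krasnoselski-Mann iterative algorithm for non-expansive mappings. \emph{J. Appl. Math. Comput.}, 29:383--389, 2009.

\end{thebibliography}

\end{document}
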